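\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\textbf{Asymptotic normality, with optimal exponential error, of an efficient generalized maximum mean discrepancy estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} For a total sample size $n$ and any $\lambda\le\sqrt n$, we construct a randomized estimator of the squared generalized maximum mean discrepancy whose law is within $Ce^{-c\lambda^2}$, in total variation, of a normal law centered at the true value, uniformly over all distributions. The variance of this law is $\lambda^2/n^2$ when the distributions are equal. It is equivalent to the efficient variance whenever the latter is of larger order than $\lambda^2/n^2$. We prove that neither the order $\lambda^2$ of the exponent nor the power of $n$ in the excess variance can be improved.

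\bigskip
\noindent\textbf{AMS subject classifications:} 62E20, 62G20, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Efficiency; Total variation; Kernel method; Generalized maximum mean discrepancy.

\section{Introduction}

\noindent The maximum mean discrepancy (MMD) of Gretton et al.\ (2012) compares two distributions through their kernel embeddings, and the generalized maximum mean discrepancy (GMMD) of Balogoun et al.\ (2018) does so for several. The usual estimators of their squares have a non-normal limit when the distributions are equal. Using weights as in Ahmad (1993) and Makigusa and Naito (2020), Balogoun et al.\ (2020) obtained an estimator with a normal limit under both the null and the alternative. Their theorem concerns fixed distributions and gives no error bound. Moreover, the weights increase the variance under the alternative and slow the null rate from $n^{-1}$ to $n^{-1/2}$.

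Normal limits at faster null rates are known for block averages (Zaremba et al., 2013) and other incomplete U-statistics (Janson, 1984). The Berry--Esseen bounds for such statistics (Chen and Kato, 2019; Leung and Sturma, 2024; Miglioli and Awan, 2025) are at best of order $n^{-1/2}$. The statistics of Shekhar et al.\ (2022) and Chatterjee and Ramdas (2025) are designed for testing, and have a normal null limit after division by a random scale. On the negative side, Bei and Navjeevan (2026) showed that regular estimation at rate $n^{-1}$ is impossible near a point of degeneracy.

In this paper, we determine how close to normal an estimator with null scale $\lambda/n$ can be, uniformly over all distributions. The best error is exponentially small in $\lambda^2$, and we attain it with an estimator that is also efficient. Section 2 fixes the notation. The estimator and the results are given in Section 3, and the proofs in Section 4.

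\section{The GMMD and its efficient variance}

\noindent Let $\mathcal H$ be a separable reproducing kernel Hilbert space of real functions on a metric space $\mathcal X$. Its kernel $K$ is measurable and satisfies:

\medskip
\noindent$(\mathscr A_1):$ $\Vert K\Vert_\infty<+\infty$.

\medskip
\noindent Let $\PP=(\PP_1,\dots,\PP_s)$, $s\ge2$, be distributions on $\mathcal X$, with embeddings $m_j=\int K(x,\cdot)\,d\PP_j(x)$. Let $\eta\in]0,1[^s$ be given weights with sum $1$.

\medskip
\noindent\textbf{Definition 1} (Balogoun et al., 2018). \textsl{The squared GMMD is}
\begin{equation}\label{T}
\TT(\PP)=\sum_{j=1}^s\sum_{\ell\ne j}\eta_\ell\Vert m_j-m_\ell\Vert_{\mathcal H}^2=\sum_{j<\ell}(\eta_j+\eta_\ell)\iint K\,d(\PP_j-\PP_\ell)^{\otimes2}.
\end{equation}

\noindent We observe independent i.i.d.\ samples of sizes $n_1,\dots,n_s$ from $\PP_1,\dots,\PP_s$. With $n=\sum_jn_j$ and $\pi_j=n_j/n$, we assume:

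\medskip
\noindent$(\mathscr A_2):$ $\min_j\pi_j\ge\pi_*$ for a constant $\pi_*>0$.

\medskip
\noindent Put $g_j=2\sum_\ell(\eta_j+\eta_\ell)(m_j-m_\ell)$ and
\begin{equation}\label{v}
v(\PP)=\sum_{j=1}^s\frac1{2\pi_j}\iint\big(g_j(x)-g_j(x')\big)^2\,d\PP_j(x)\,d\PP_j(x').
\end{equation}
Thus $v=\sum_j\pi_j^{-1}Var_{\PP_j}(g_j)$. Up to centering, the $g_j$ are the influence functions of $\TT$, so $v/n$ is the efficient variance (van der Vaart, 1998, Chapter 25). The function $v$ is at most a constant multiple of $\TT$, and both vanish under $\mathscr H_0:\PP_1=\dots=\PP_s$.

\section{Estimation of GMMD and normal approximation}

\noindent Let $0<\lambda\le\sqrt n$ and $\psi(\xi)=\lambda^{2/3}(\xi+\lambda^2)^{2/3}$. We aim at the normal law with mean $\TT(\PP)$ and variance
\begin{equation}\label{sigma}
\sigma_{n,\lambda}^2(\PP)=\frac{nv+\psi(nv)}{n^2}=\frac1n\bigg\{v+\Big(\frac{\lambda^2}n\Big)^{1/3}\Big(v+\frac{\lambda^2}n\Big)^{2/3}\bigg\},\qquad v=v(\PP).
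\end{equation}
We estimate the density of this law almost without bias, and then draw from the positive part of the estimate. Drawing from the positive part of a signed kernel is the device by which Lou et al.\ (2024) obtained exponentially accurate reductions between location models. The use of a Poisson sample size to estimate an exponential is also classical (see Beskos et al., 2006). The main work here is to prove that the estimate is almost nonnegative.

The construction uses a small constant $\alpha>0$ and a large constant $\lambda_0$, which depend only on $s$, $\pi_*$ and $\Vert K\Vert_\infty$. For $\lambda<\lambda_0$ the estimator is set to $0$. Otherwise it is obtained in four steps.

\medskip
\noindent\textit{Step 1: pilot.} For $q=1,2,4,8,\dots$, let $\xi(q)$ be the value of $nv$ at the empirical distributions of the first $q$ observations of each sample. Here and below, the $\pi_j$ in (\ref{v}) stay fixed. Let $p$ be the first such $q$ with
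\[
\sqrt{\xi(q)+\lambda^2}\ge t(q):=\lambda(\alpha n/q)^{3/2}.
\]
Then $p\le2\alpha n$. Put $\xi_0=\xi(p)$ and
\[
W=\xi_0+\lambda^2,\quad\psi_0=\psi(\xi_0),\quad r=\alpha(\lambda^2/W)^{1/3},\quad L=\alpha^2\lambda^2,\quad d=\lfloor L/16\rfloor.
\]

\noindent\textit{Step 2: Poisson sample sizes.} Put $\kappa=\lambda\sqrt{\alpha/n}$ and $\nu_j=(1-\kappa)(n_j-p)$, so that $\nu_j\ge n_j/2$ for small $\alpha$. Draw independent Poisson variables $N_j$ with means $\nu_j$. If some $N_j$ exceeds $n_j-p$, the estimator is $0$. Otherwise, keep the next $N_j$ observations $x$ of sample $j$, regarded as points $(j,x)$ of $\mathcal Y=\{1,\dots,s\}\times\mathcal X$. Denote all these points by $(y_i)_{i\in I}$, and put $\omega_i=1/\nu_j$ when $y_i$ comes from sample $j$.

\medskip
\noindent\textit{Step 3: an unbiased generating function.} Identify an $s$-tuple $\mu$ of finite complex measures on $\mathcal X$ with a measure on $\mathcal Y$. The integral formulas (\ref{T}) and (\ref{v}) extend to such $\mu$. Put
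\[
A(\mu)=n\TT\big(\{(2-\mu_j(\mathcal X))\mu_j\}_{j\le s}\big),\qquad B(\mu)=nv(\mu).
\]
The factor $2-\mu_j(\mathcal X)$ cancels the first order effect of the random sample sizes. Each $F\in\{A,B\}$ has the form $F(\mu)=n\sum_{k=1}^4\int f_k\,d\mu^{\otimes k}$, with known real symmetric functions $f_k$ bounded in terms of $s,\pi_*,\Vert K\Vert_\infty$. For $S\subset I$ with $|S|=k$, put
\[
F[S]=n\,k!\,f_k\big((y_i)_{i\in S}\big)\prod_{i\in S}\omega_i\quad(1\le k\le4),\qquad F[S]=0\quad(k>4).
\]
A \emph{matching} of $I$ is a family, possibly empty, of disjoint nonempty subsets of $I$. Summing over all matchings $\mathcal M$, define
\[
M(z,w)=\sum_{\mathcal M}\prod_{S\in\mathcal M}\big(zA[S]+wB[S]\big).
\]

\noindent\textit{Step 4: inversion.} Let $Q_z$ be the Taylor polynomial of degree $d$, at $0$, of
\[
\Psi_z(\zeta)=\exp\big\{z^2(\psi(\xi_0+\zeta)-\psi_0)/2\big\}.
\]
With $\chi(t)=\min\{1,(2-4|t|)_+\}$, put
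\begin{align*}
J(z)&=Q_z(\partial_w)\big[e^{-w\xi_0}M(z,z^2/2+w)\big]_{w=0},\\
h(y)&=\frac1{2\pi}\int\chi(t/r)\,J(\ii t)\,e^{-\psi_0t^2/2-\ii ty}\,dt.
\end{align*}
Since $J$ is a real polynomial with $J(0)=1$, the function $h$ is real and integrable, and $\int h=1$. We draw $Y$ from the density $h_+/\int h_+$ and set $\widehat\TT_{n,\lambda}=Y/n$.

\begin{thm}\label{t1}
Under $(\mathscr A_1)$ and $(\mathscr A_2)$, there are $c,C>0$, depending only on $s$, $\pi_*$ and $\Vert K\Vert_\infty$, such that for all $n$ and all $0<\lambda\le\sqrt n$,
\[
\sup_{\PP}\,d_{TV}\Big(\mathscr L_{\PP}\big(\widehat\TT_{n,\lambda}\big),\ \mathcal N\big(\TT(\PP),\sigma_{n,\lambda}^2(\PP)\big)\Big)\le Ce^{-c\lambda^2}.
\]
Here $\mathscr L_\PP$ denotes the law under $\PP$, $d_{TV}$ is the total variation distance, and the supremum is over all $s$-tuples of distributions on $\mathcal X$.
\end{thm}

\noindent\textbf{Remark 1.} Let $\lambda\to\infty$, as slowly as desired, with $\lambda=o(\sqrt n)$. Under $\mathscr H_0$, $n\widehat\TT_{n,\lambda}/\lambda$ converges in distribution to $\mathcal N(0,1)$. Along any sequence of alternatives with $nv/\lambda^2\to\infty$, we have $\sigma_{n,\lambda}^2\sim v/n$.

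In the setting of Balogoun et al.\ (2020), $\PP$ is fixed, $\sqrt n(\pi_j-\rho_j)\to0$, and the target has weights $\rho$. Using $\eta=\pi$ changes the target by $o(n^{-1/2})$, and not at all under $\mathscr H_0$. Hence our estimator has a normal limit at rate $\sqrt n$ with variance $\lim v$. In their notation, their variance is
\[
\sigma_\gamma^2=\lim v+4\big(k^2(\gamma)-1\big)\sum_j\rho_j^{-1}Var_{\PP_j}(\mathcal V_j),\qquad k^2(\gamma)>1.
\]

\noindent\textbf{Remark 2.} If $\lambda^2$ is a large multiple of $\log n$, the error is smaller than any prescribed power of $1/n$. The null scale is then of order $\sqrt{\log n}/n$, and the relative loss of efficiency at a fixed $v>0$ is of order $(\log n/n)^{1/3}$. At the null scale $n^{-1/2}$ of the weighted estimator, the error is at most $Ce^{-cn}$. These are statements about attainable accuracy: the constants are not optimized, and direct evaluation of $M$ is not a polynomial time procedure.

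\medskip
\noindent We now turn to optimality. Let $\widetilde\TT$ be any estimator, possibly randomized, and let $\widetilde\sigma(\PP)>0$ be any nonrandom scale. With $\Phi$ the standard normal distribution function, put
\[
\varepsilon=\sup_{\PP}\,\sup_{y\in\mathbb R}\Big|{\Pr}_{\PP}\big(\widetilde\TT-\TT(\PP)\le y\,\widetilde\sigma(\PP)\big)-\Phi(y)\Big|.
\]

\begin{thm}\label{t2}
Assume $(\mathscr A_1)$ and $(\mathscr A_2)$.

\noindent(i) Let $\PP$ and $f$ satisfy $|f|\le1$, $\int f\,d\PP_1=0$ and $\gamma:=\Vert\int K(x,\cdot)f(x)\,d\PP_1(x)\Vert_{\mathcal H}^2>0$. Then
\[
n^2\widetilde\sigma^2(\PP)\ge\frac{\gamma^2}4\Big\{\min\Big(n,\log\frac1{32\varepsilon}\Big)-4\Big\}.
\]
(ii) Suppose that $x\mapsto K(x,\cdot)$ is not constant. There are $c_*>0$ and $n_*$, depending only on $K,s,\pi_*$, with the following property. If $n\ge n_*$ and $\varepsilon\le n^{-5}$, then $n^2\widetilde\sigma^2(\PP)\ge nv(\PP)+c_*n^{2/3}$ for some $\PP$ with $v(\PP)\ge c_*$.
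\end{thm}

\noindent\textbf{Remark 3.} A function $f$ as in (i) exists as soon as some element of $\mathcal H$ is not $\PP_1$-a.s.\ constant: center and rescale that element. At such a null point, a scale $\lambda/n\le n^{-1/2}$ is therefore compatible with uniform asymptotic normality if, and only if, $\lambda\to\infty$. For $1\ll\lambda\ll\sqrt n$, the best possible value of $\log(1/\varepsilon)$ has exact order $\lambda^2$. Part (ii) shows that the power $2/3$ of $\xi$ in $\psi$ cannot be lowered, so the loss of efficiency in Remark 2 is optimal up to the factor $(\log n)^{1/3}$.

\medskip
\noindent Under $\mathscr H_0$ the scale $\lambda/n$ is known. In general, we estimate it by the value $\widehat\sigma_{n,\lambda}$ of $\sigma_{n,\lambda}$ at the empirical distributions of the full samples.

\begin{prop}\label{pro}
Under $(\mathscr A_1)$ and $(\mathscr A_2)$, there are constants as in Theorem \ref{t1} such that, for all $\PP$ and $t>0$,
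\[
\Pr\big(|\widehat\sigma_{n,\lambda}/\sigma_{n,\lambda}-1|>t/\lambda\big)\le Ce^{-ct^2}.
\]
If $\lambda\to\infty$, then $(\widehat\TT_{n,\lambda}-\TT)/\widehat\sigma_{n,\lambda}$ converges in distribution to $\mathcal N(0,1)$, uniformly in $\PP$.
\end{prop}

\section{Proofs}

\noindent Unless otherwise stated, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $s,\pi_*,\Vert K\Vert_\infty$. They do not depend on the choice of $\alpha$.

\subsection{Preliminary results}

\begin{lem}\label{conc}
Let $\widehat\PP$ consist of the empirical distributions of samples whose sizes are all at least $q$. Then, for $t>0$,
\[
\Pr\Big(\sqrt q\,\big|v(\widehat\PP)^{1/2}-v(\PP)^{1/2}\big|>t\Big)\le Ce^{-ct^2}.
\]
\end{lem}

\noindent\textit{Proof.} The number $\sqrt v$ is the Euclidean norm of the vector of standard deviations $\pi_j^{-1/2}\mathrm{sd}_{\PP_j}(g_j)$, so we may treat each $j$ separately. The empirical version of $g_j$ satisfies $\Vert\widehat g_j-g_j\Vert_\infty\le C\sum_\ell\Vert\widehat m_\ell-m_\ell\Vert_{\mathcal H}$. Each term has mean at most $Cq^{-1/2}$, and has the required tail by the bounded differences inequality.

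Next, put $f=g_j-\int g_j\,d\PP_j$, $\varsigma^2=\int f^2d\PP_j$ and $\widetilde\varsigma^{\,2}=\int f^2d\widehat\PP_j$. We have $|\mathrm{sd}_{\widehat\PP_j}(g_j)-\widetilde\varsigma|\le|\int f\,d\widehat\PP_j|$, to which Hoeffding's inequality applies. Finally, $|\widetilde\varsigma-\varsigma|>u$ implies $|\widetilde\varsigma^{\,2}-\varsigma^2|>u\max(u,\varsigma)$. Since $Var(f^2)\le C\varsigma^2$, Bernstein's inequality bounds the probability of this event by $2e^{-cqu^2}$. \hfill$\square$

\medskip
\noindent The next lemma uses the standard deletion recursion for matching and polymer partition functions (Gruber and Kunz, 1971; Heilmann and Lieb, 1972).

\begin{lem}\label{match}
Let $|I|\le m$, and let complex weights satisfy $|\theta_S|\le m^{1-|S|}/100$ for all nonempty $S\subset I$. For $U\subset I$, let $Z_U$ be the sum of $\prod_{S\in\mathcal M}\theta_S$ over the matchings $\mathcal M$ of $U$. Then $Z_U\ne0$. The ratios $R_S=Z_{I\setminus S}/Z_I$ satisfy $|R_{\{i\}}|\le2$ and
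\[
\Big|R_S-\prod_{i\in S}R_{\{i\}}\Big|\le C/m\qquad(|S|\le4).
\]
\end{lem}

\noindent\textit{Proof.} Write $R_S^U=Z_{U\setminus S}/Z_U$ and omit braces around singletons. We show by induction on $|U|$ that
\begin{equation}\label{ind}
Z_U\ne0,\qquad|R_i^U|\le2,\qquad|R_i^U-R_i^{U\setminus j}|\le1/m\qquad(i\in U,\ j\in U\setminus i).
\end{equation}
We start from $Z_\emptyset=1$. For $U'\subsetneq U$ and $S\subset U'$ with $|S|=k$, the ratio $R_S^{U'}$ is a telescoping product of $k$ one-point ratios. The induction hypothesis gives $|R_S^{U'}|\le2^k$, and $|R_S^{U'}-R_S^{U'\setminus j}|\le k2^{k-1}/m$ for $j\in U'\setminus S$. Sorting the matchings by the set that contains $i$, we get
\begin{equation}\label{rec}
Z_U/Z_{U\setminus i}=1+\sum_{S\subset U\setminus i}\theta_{S\cup i}\,R_S^{U\setminus i}.
\end{equation}
There are at most $m^k/k!$ sets of size $k$, so the sum has modulus at most $e^2/100<1/2$. This proves the first two claims in (\ref{ind}).

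Now subtract from (\ref{rec}) the same identity for $U\setminus j$. The terms with $j\in S$ contribute at most $2e^2/(100m)$, and the others at most $e^2/(100m)$. Taking reciprocals gives $|R_i^U-R_i^{U\setminus j}|\le12e^2/(100m)<1/m$. This proves (\ref{ind}), and the last assertion follows by telescoping. \hfill$\square$

\medskip
\noindent We deduce a statement in the spirit of the Grace--Szeg\H o composition theorem.

\begin{lem}\label{comp}
Let $f=\sum f_k\zeta^k$ and $g=\sum g_kw^k$ be holomorphic on closed discs centered at $0$, of radii $\varrho_1$ and $\varrho_2$, where $\varrho_1\varrho_2=800d$ and $d\ge1$. Then
\[
\Big|\sum_{k\le d}k!\,f_kg_k\Big|\le2\sup|f|\,\sup|g|.
\]
If $|f|$ and $|g|$ lie between $e^{-d/4}$ and $e^{d/4}$ on their discs, this sum is not zero.
\end{lem}

\noindent\textit{Proof.} The bound follows from Cauchy's estimates and $k!\le d^k$. Under the additional hypothesis, the Taylor remainders on the discs of half radius are at most $e^{d/4}2^{-d}<e^{-d/4}$. So the Taylor polynomials have no zeros there. They can be written $f_0\prod_{i\le d}(1+a_i\zeta)$ and $g_0\prod_{j\le d}(1+b_jw)$, with $|a_i|\le2/\varrho_1$ and $|b_j|\le2/\varrho_2$. The sum equals $f_0g_0$ times the sum over matchings of the complete bipartite graph on $d+d$ vertices with edge weights $a_ib_j$. Since $|a_ib_j|\le1/(200d)$, Lemma \ref{match} applies with $m=2d$. \hfill$\square$

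\medskip
\noindent For $u\in\mathbb C^I$, let $\mathsf A(u)$ and $\mathsf B(u)$ be the values of $A$ and $B$ at the measure $\sum_i(1+u_i)\omega_i\delta_{y_i}$. Put $\widehat A=\mathsf A(0)$, $V=\mathsf B(0)$ and $a=\nabla\mathsf A(0)$, and let $\Vert\cdot\Vert$ be the Euclidean norm. In the following expansion, the cubic term is proportional to $\Vert a\Vert^2+V$ rather than to $n$. This is what allows us to treat all degrees of degeneracy at once.

\begin{lem}\label{mf}
There is $c_0>0$ such that, if $|I|\le2n$ and $\tau\le c_0$, then $M$ has no zero on $\{|z|\le\tau,\ |w|\le\tau^2\}$, and on this set
\[
\Big|\log M(z,w)-z\widehat A+\frac{z^2}2\Vert a\Vert^2-wV\Big|\le C\big\{1+\tau^3(\Vert a\Vert^2+V)\big\}.
\]
\end{lem}

\noindent\textit{Proof.} Recall that $\omega_i\le C/n$. On $\{\max_i|u_i|\le3\}$, the first partial derivatives of $\mathsf A$ and $\mathsf B$ are $O(1)$ and the second ones are $O(1/n)$. So their Hessians have operator norm $O(1)$. Let $b=\nabla\mathsf B(0)$. By (\ref{v}), $\mathsf B\ge0$ on $[-1,1]^I$. Hence, for a small constant $c$, we have $0\le\mathsf B(-cb)\le V-c\Vert b\Vert^2/2$. Thus $H=\Vert a\Vert+\Vert b\Vert$ satisfies
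\[
H^2\le C(\Vert a\Vert^2+V)\qquad\text{and}\qquad H\le C\sqrt n.
\]

For small $c_0$, Lemma \ref{match} applies to $\theta_S=zA[S]+wB[S]$ with $m=2n$. So $M\ne0$. Put $u_i=R_{\{i\}}-1$. For $F\in\{A,B\}$, and the corresponding $\mathsf F\in\{\mathsf A,\mathsf B\}$, we have
\begin{equation}\label{sums}
\sum_SF[S]R_S=\mathsf F(u)+O(1),\qquad\sum_{S\ni i}F[S]R_S=(1+u_i)\partial_i\mathsf F(u)+O(1/n).
\end{equation}
Indeed, $F[S]=O(n^{1-|S|})$, so replacing $R_S$ by $\prod_{j\in S}(1+u_j)$ causes errors of the stated orders. After this replacement, only the terms of $\mathsf F(u)$ with a repeated index are missing. In degree $k$ there are $O(n^{k-1})$ of these, each of size $O(n^{1-k})$, and $O(n^{k-2})$ of them involve $i$.

The deletion recursion reads $1=R_{\{i\}}+\sum_{S\ni i}\theta_SR_S$. By (\ref{sums}),
\[
u_i=-(1+u_i)\big\{z\,\partial_i\mathsf A(u)+w\,\partial_i\mathsf B(u)\big\}+O(1/n).
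\]
It follows that $\Vert u\Vert\le C\tau(H+\Vert u\Vert)+Cn^{-1/2}$, and that $\Vert u+za\Vert\le C(\tau\Vert u\Vert+\tau^2H+n^{-1/2})$. For small $c_0$, this gives
\[
\Vert u\Vert\le C(\tau H+n^{-1/2}),\qquad\Vert u+za\Vert\le C(\tau^2H+n^{-1/2}).
\]
Now $\partial_z\log M=\sum_SA[S]R_S$ and $\partial_w\log M=\sum_SB[S]R_S$. Using (\ref{sums}) and Taylor's formula at $u=0$, we obtain
\[
\partial_z\log M=\widehat A-z\Vert a\Vert^2+O(1+\tau^2H^2),\qquad\partial_w\log M=V+O(1+\tau H^2).
\]
Integration along the segment from $(0,0)$ to $(z,w)$ ends the proof. \hfill$\square$

\medskip
\noindent For $G$ holomorphic on $\{|z|\le r\}$, put $\mathcal F[G](y)=(2\pi)^{-1}\int\chi(t/r)G(\ii t)e^{-\ii ty}dt$. Part (c) below is a saddlepoint argument (Daniels, 1954).

\begin{lem}\label{four}
Let $x\in\mathbb R$ and $\Sigma\ge0$.

\noindent(a) $\Vert\mathcal F[G(z)e^{xz+\Sigma z^2/2}]\Vert_1\le C\sup_{|z|\le r}|G(z)|$.

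\noindent(b) If $r^2\Sigma\ge16$, the $L^1$ distance from $\mathcal F[e^{xz+\Sigma z^2/2}]$ to the density of $\mathcal N(x,\Sigma)$ is at most $Ce^{-cr^2\Sigma}$.

\noindent(c) Let $r^2\Sigma\ge16$. Let $\Lambda$ be holomorphic on $\{|z|\le r\}$ and real on the real axis, with $\Lambda(0)=0$ and $|\Lambda''-\Sigma|\le\Sigma/2$. Then $\int\mathcal F[e^\Lambda]_-\le Ce^{-cr^2\Sigma}$.
\end{lem}

\noindent\textit{Proof.} By the Cauchy--Schwarz inequality and Plancherel's identity, the inverse Fourier transform of a function $\phi$ has $L^1$ norm at most $C(\Vert\phi\Vert_2+\Vert\phi'\Vert_2)$. In (a), the exponential factor amounts to convolution with a probability measure and can be dropped. We then rescale to $r=1$ and bound $G'$ on $\{|z|\le1/2\}$ by Cauchy's estimate. In (b), we translate and rescale to $x=0$, $\Sigma=1$, and take $\phi(t)=(1-\chi(t/r))e^{-t^2/2}$.

In (c), we may likewise assume $\Lambda'(0)=0$, $\Sigma=1$ and $r\ge4$. Then $|\Lambda(z)-z^2/2|\le|z|^2/4$. The real number $\mathcal F[e^\Lambda](y)$ is the average, over $b\in[r/4,r/2]$, of
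\[
\frac1{2\pi\ii}\int_{-\ii b}^{\ii b}e^{\Lambda(z)-zy}\,dz.
\]
Let $x$ minimize $\Lambda(x)-xy$ on $[-r/8,r/8]$; then $xy\ge0$. Move the contour to the segment $[x-\ii b,x+\ii b]$. On the two horizontal sides, the real part of the exponent is at most $3x^2/4-b^2/4\le-r^2/256$. On the vertical side, the exponent at $x+\ii t$ is
\[
\Lambda(x)-xy+\ii t(\Lambda'(x)-y)-t^2/2+\epsilon(t),\qquad|\epsilon(t)|\le t^2/4.
\]
If $|x|<r/8$, then $\Lambda'(x)=y$. The vertical side then contributes a positive real part, since
\[
\int_{-1}^1e^{-t^2/2}dt>(\sqrt2-1)\sqrt{2\pi}=\int_{\mathbb R}e^{-t^2/2}\big(e^{t^2/4}-1\big)dt.
\]
If $|x|=r/8$, then $\Lambda(x)-xy\le\Lambda(x)-x\Lambda'(x)\le-x^2/4=-r^2/256$, and the vertical side contributes $O(e^{-r^2/256})$.

Hence $\mathcal F[e^\Lambda]\ge-\beta$ everywhere, with $\beta=Ce^{-cr^2}$. Plancherel's identity also gives $\int y^2\mathcal F[e^\Lambda]^2dy\le C$. So $\int\mathcal F[e^\Lambda]_-\le2R\beta+CR^{-1/2}$ for all $R>0$, and we take $R=\beta^{-2/3}$. \hfill$\square$

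\subsection{Proof of Theorem \ref{t1}}

\noindent We choose first $\alpha$ small enough, and then $\lambda_0$ large enough, for the inequalities below. For $\lambda<\lambda_0$ the result holds by enlarging the final constant, so let $n\ge\lambda^2\ge\lambda_0^2$. Put $\xi=nv(\PP)$. The definitions give
\begin{equation}\label{scales}
r\le\alpha,\quad r^2\psi_0=L,\quad r^3W=\alpha L,\quad L/W\le r^2,\quad r^2\sqrt W\le\alpha^2\lambda.
\end{equation}

\noindent\textit{The pilot.} Let $\Omega$ be the event that $|\sqrt{\xi(q)}-\sqrt\xi|\le\alpha t(q)$ for all powers of two $q\le2\alpha n$. By Lemma \ref{conc},
\[
\Pr(\Omega^c)\le C\sum_q\exp\{-c\alpha^3\lambda^2(\alpha n/q)^2\}\le Ce^{-c\alpha^3\lambda^2}.
\]
Since $\xi(1)+\lambda^2\le Cn<t(1)^2$, we have $p\ge2$. On $\Omega$, the inequality $t(p)\le\sqrt W$ gives $|\sqrt{\xi_0}-\sqrt\xi|\le\alpha\sqrt W$. As the rule did not stop at $p/2$, we also have
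\[
(1-\alpha)\sqrt W\le\sqrt{\xi+\lambda^2}\le(1+\alpha)\,t(p/2).
\]
Since $\sqrt W=t(nr)$, it follows that, on $\Omega$,
\begin{equation}\label{pilot}
|\xi-\xi_0|\le3\alpha W,\qquad p\le4nr.
\end{equation}

From now on we condition on the pilot observations, and assume that they satisfy (\ref{pilot}). Extend each sample to an infinite i.i.d.\ sequence, so that $M$, $J$ and $h$ are defined for all values of the $N_j$. Since $p$ is a stopping time, the observations after the pilot are still independent with laws $\PP_j$.

\medskip
\noindent\textit{The bias.} The $k$th factorial moment of $N_j$ is $\nu_j^k$. So, for bounded $f$, the sum of $f(y_{i_1},\dots,y_{i_k})\omega_{i_1}\cdots\omega_{i_k}$ over distinct indices has mean $\int f\,d\PP^{\otimes k}$, where $\PP$ is viewed as a measure on $\mathcal Y$. The matchings with $l$ sets therefore contribute $(zA(\PP)+wB(\PP))^l/l!$ to $\EE M$, and
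\begin{equation}\label{unb}
\EE M(z,w)=e^{zn\TT+w\xi},\qquad\EE J(z)=e^{zn\TT+z^2\xi/2}\,Q_z(\xi-\xi_0).
\end{equation}
The same computation with absolute values shows that $M$ has an integrable majorant on each bounded set. This justifies the exchanges of expectations with sums, derivatives and integrals.

Put $\varrho_1=W/200$ and $\varrho_2=800d/\varrho_1$, so that $\varrho_2\le10^4L/W\le10^4r^2$. For $|z|\le2r$ and $|\zeta|\le\varrho_1$,
\begin{equation}\label{Psi}
|\log\Psi_z(\zeta)|\le2L\,\big|(1+\zeta/W)^{2/3}-1\big|\le L/100\le d/4.
\end{equation}
By (\ref{pilot}), $|\xi-\xi_0|\le\varrho_1/2$. Cauchy's estimates then give
\[
|Q_z(\xi-\xi_0)-\Psi_z(\xi-\xi_0)|\le e^{d/4}2^{-d}\le e^{-d/4}.
\]
We have $h=\mathcal F[J(z)e^{\psi_0z^2/2}]$ and $r^2\psi(\xi)\ge L/2$. Let $\varphi$ be the density of $\mathcal N(n\TT,\xi+\psi(\xi))$. From (\ref{unb}) and parts (a) and (b) of Lemma \ref{four},
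\begin{equation}\label{bias}
\Vert\EE h-\varphi\Vert_1\le Ce^{-cL}.
\end{equation}

\noindent\textit{Cancellation of the quadratic term.} Put $\beta_j=N_j/\nu_j$ and $\Delta=\max_j|\beta_j-1|$. Suppose that $\Delta\le1/2$, so that $N_j\ge n_j/4$ and $|I|\le2n$. Let $\widehat\PP$ consist of the empirical distributions of the points kept in Step 2, and put
\[
D=\sqrt n\,\Big(\kappa+\Delta+\big|v(\widehat\PP)^{1/2}-v(\PP)^{1/2}\big|\Big)\ \ge\ \sqrt\alpha\,\lambda.
\]
Let $\widehat g_j$ and $g_j^*$ be the versions of $g_j$ at $\widehat\PP$ and at $\{(2-\beta_\ell)\beta_\ell\widehat\PP_\ell\}_\ell$. For $y_i=(j,x)$, differentiation gives
\[
a_i=\frac n{\nu_j}\Big\{(2-\beta_j)g_j^*(x)-\beta_j\!\int g_j^*\,d\widehat\PP_j\Big\}
=\frac n{\nu_j}\Big\{\widehat g_j(x)-\int\widehat g_j\,d\widehat\PP_j+O(\Delta)\Big\}.
\]
By (\ref{pilot}), $nN_j/\nu_j^2=\pi_j^{-1}\{1+O(\Delta+\kappa+r)\}$. Summing the squares, we get $\Vert a\Vert=(1+O(r))\sqrt\xi+O(D)$. Similarly, $V=nv(\{\beta_j\widehat\PP_j\}_j)$, and the triangle inequality in $L^2$ applied to (\ref{v}) gives $\sqrt V=\sqrt\xi+O(D)$. Since $\xi\le2W$,
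\begin{equation}\label{aV}
|V-\xi|+\big|\Vert a\Vert^2-\xi\big|\le C\big(rW+\sqrt WD+D^2\big).
\end{equation}

Let $G_z(w)=e^{-z\widehat A-w\xi_0}M(z,z^2/2+w)$, for $|z|\le2r$ and $|w|\le\varrho_2$. Lemma \ref{mf}, with $\tau=101r$, gives
\[
\log G_z(w)=\frac{z^2}2\big(V-\Vert a\Vert^2\big)+w(V-\xi)+w(\xi-\xi_0)+O\big(1+r^3(W+D^2)\big).
\]
Using (\ref{scales}), (\ref{pilot}), (\ref{aV}) and then $D\ge\sqrt\alpha\lambda$, we obtain
\begin{equation}\label{G}
|\log G_z(w)|\le C\big(1+\alpha L+\alpha^2\lambda D+\alpha^2D^2\big)\le C\big(1+\alpha^{3/2}D^2\big).
\end{equation}
Note that $e^{-z\widehat A}J(z)$ is the sum in Lemma \ref{comp}, with $f=\Psi_z$ and $g=G_z$.

\medskip
\noindent\textit{Near positivity.} Let $E=\{\Delta\le1/2,\ D\le2\sqrt\alpha\lambda\}$. On $E$ we have $\Delta\le\kappa$, so $N_j\le n_j-p$ for all $j$. Moreover, the bound (\ref{G}) is at most $C(1+\sqrt\alpha L)\le d/4$. By (\ref{Psi}) and Lemma \ref{comp},
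\[
0<|e^{-z\widehat A}J(z)|\le2e^{d/2}\le e^d\qquad(|z|\le2r).
\]
So $\Gamma(z)=\log(e^{-z\widehat A}J(z))$ is holomorphic on this disc and real on the real axis, with $\Gamma(0)=0$ and $\mathrm{Re}\,\Gamma\le d$. By Carath\'eodory's inequality, its $k$th Taylor coefficient has modulus at most $2d(2r)^{-k}$. Therefore $|\Gamma''(z)|\le8d/r^2\le\psi_0/2$ for $|z|\le r$. Lemma \ref{four}(c), with $\Lambda(z)=z\widehat A+\Gamma(z)+\psi_0z^2/2$ and $\Sigma=\psi_0$, yields
\begin{equation}\label{pos}
\int h_-\le Ce^{-cL}\qquad\text{on }E.
\end{equation}

\noindent\textit{The complement of $E$.} On $\{\Delta\le1/2\}$, Lemmas \ref{comp} and \ref{four}(a), with (\ref{Psi}) and (\ref{G}), give $\Vert h\Vert_1\le C\exp(L+C\alpha^{3/2}D^2)$. Bernstein's inequality for the $N_j$, and Lemma \ref{conc} conditionally on the $N_j$, give
\[
\Pr(\Delta\le1/2,\ D>t)\le Ce^{-ct^2}\qquad(t\ge2\sqrt\alpha\lambda).
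\]
Integrating this tail, we get, for small $\alpha$,
\[
\EE\big[\Vert h\Vert_1;\ E^c,\ \Delta\le1/2\big]\le Ce^{L-c\alpha\lambda^2}\le Ce^{-L}.
\]

On $\{\Delta>1/2\}$ we use the majorant $\overline M=\sum_{\mathcal M}\prod_{S\in\mathcal M}\tau(|A[S]|+|B[S]|)$, with $\tau=101r$. Since $\varrho_2\xi_0\le10^4L$, Lemmas \ref{comp} and \ref{four}(a) give $\Vert h\Vert_1\le Ce^{CL}\overline M$. For $x\in\{1/2,3/2\}$, changing the mean of $N_j$ to $x\nu_j$ in the computation of (\ref{unb}) shows that
\[
\EE\big[x^{N_j-x\nu_j}\,\overline M\big]\le\exp\big\{-\nu_j(x\log x-x+1)+C\tau n\big\}\le e^{-cn}
\]
for small $\alpha$. The indicator of $\{\Delta>1/2\}$ is at most the sum of $x^{N_j-x\nu_j}$ over $j$ and over these two values of $x$. Since $L\le\alpha^2n$, we conclude that
\begin{equation}\label{bad}
\Pr(E^c)\le\EE\big[\Vert h\Vert_1;E^c\big]\le Ce^{-L}.
\end{equation}

\noindent\textit{Conclusion.} The density $\widetilde h=h_+/\int h_+$ satisfies $\Vert\widetilde h-h\Vert_1=2\int h_-$. By (\ref{bias}), (\ref{pos}) and (\ref{bad}), $\Vert\EE\widetilde h-\varphi\Vert_1\le Ce^{-cL}$. A draw from $\widetilde h$ has density $\EE\widetilde h$, and can be taken equal to $n\widehat\TT_{n,\lambda}$ on $E$. Since $\varphi$ does not depend on the pilot, averaging over the pilot bounds the total variation distance by
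\[
Ce^{-c\alpha^2\lambda^2}+\Pr(\Omega^c)\le Ce^{-c\alpha^3\lambda^2}.
\]
As $\alpha$ depends only on $s,\pi_*,\Vert K\Vert_\infty$, the theorem is proved. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

\noindent(i) We use a two-point argument in the manner of Le Cam. Put $b=4+4n^2\widetilde\sigma^2(\PP)/\gamma^2$. It suffices to show that $\varepsilon\ge e^{-b}/32$ when $b\le n$ and $\varepsilon\le1/4$. Define $\PP'$ by replacing $\PP_1$ with $(1\pm\sqrt{b/n}\,f)\PP_1$, choosing the sign so that $\pm\int g_1f\,d\PP_1\ge0$. Since $\sum_{\ell\ne1}(\eta_1+\eta_\ell)\ge1$, we have $\TT(\PP')-\TT(\PP)\ge\gamma b/n$.

The event $E=\{\widetilde\TT>\TT(\PP')\}$ has probability at least $1/4$ under $\PP'$. The likelihood ratio has second moment at most $(1+b/n)^{n_1}\le e^b$ under $\PP$. By the Cauchy--Schwarz inequality and the normal tail bound,
\[
\frac{e^{-b}}{16}\le{\Pr}_\PP(E)\le\varepsilon+\exp\Big\{-\frac{\gamma^2b^2}{2n^2\widetilde\sigma^2(\PP)}\Big\}\le\varepsilon+e^{-2b}\le\varepsilon+\frac{e^{-b}}{32}.
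\]

\noindent(ii) Here the constants may depend on $K$. Choose $x_0,x_1$ with $K(x_0,\cdot)\ne K(x_1,\cdot)$. For $p\in[1/4,1/2]$, let $\PP_1=(1-p)\delta_{x_0}+p\delta_{x_1}$, and let $\PP_j=\delta_{x_0}$ for $j\ge2$. Then $\TT=qp^2$ with $c\le q\le C$, and $v=4q^2p^3(1-p)/\pi_1\ge c$.

Primes will denote derivatives in $\vartheta=\log(p/(1-p))$. With $b(\vartheta)=n_1\log(1+e^\vartheta)$ and $\beta=2qp/\pi_1$, we have
\[
(n\TT)'=\beta b'',\qquad nv=\beta^2b''.
\]
Suppose that $n^2\widetilde\sigma^2\le nv+\Theta$ on this family, where $1\le\Theta\le n^{2/3}$. It suffices to show that $\Theta\ge cn^{2/3}$ for large $n$.

Let $Y$ be $n\widetilde\TT$ clipped to $[-(q+1)n,(q+1)n]$, and let $k_j(\vartheta)$ be its cumulants. Since $\varepsilon\le n^{-5}$, the $j$th moment of $Y$ is within $O(n^{j-5})$ of that of $\mathcal N(n\TT,n^2\widetilde\sigma^2)$ for $j\le4$. Hence
\[
k_1=n\TT+O(n^{-4}),\qquad k_2\le nv+\Theta+O(1),\qquad k_3,k_4=O(1).
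\]
Let $N$ be the number of observations equal to $x_1$. For $(u,z)$ near $0$, exponential tilting gives
\[
\log\EE_\vartheta e^{uN+zY}=b(\vartheta+u)-b(\vartheta)+\sum_{j\ge1}k_j(\vartheta+u)\,z^j/j!.
\]
So the cumulants of $Y-\beta N$ are
\[
\varkappa_m=(-\beta)^mb^{(m)}+\sum_{j=1}^m\binom mj(-\beta)^{m-j}k_j^{(m-j)}.
\]
We have $k_1''=\EE[(Y-\EE Y)(N-\EE N)^2]=O(n^2)$. A difference quotient with step $n^{-3}$ then gives $k_1'=\beta b''+O(1/n)$. Thus $\varkappa_2=k_2-nv+O(1/n)$. It follows that $0\le\varkappa_2\le C\Theta$ and $k_2=\beta^2b''+O(\Theta)$.

Fix a smooth probability density $\phi$ supported in the interior of the range of $\vartheta$. Integrating by parts to remove the derivatives from the $k_j$, we obtain $\int\varkappa_4\phi=O(n)$ and
\begin{align*}
\int\varkappa_3\phi&=\int\big\{-\beta^3b'''+3\beta^2(\beta b'')'-3\beta(\beta^2b'')'\big\}\phi+O(\Theta)\\
&=-\int(\beta^3b'')'\phi+O(\Theta).
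\end{align*}
Since $\beta^3b''=(2q/\pi_1)^3n_1p^4(1-p)$, its derivative is at least $cn$ on this range. Finally, the Cauchy--Schwarz inequality for central moments gives
\[
\varkappa_3^2\le\varkappa_2(\varkappa_4+3\varkappa_2^2)\le C\Theta(\varkappa_4+3\varkappa_2^2).
\]
Integration against $\phi$ yields $cn^2\le C\Theta(n+\Theta^2)$. As $\Theta n\le n^{5/3}$, we get $\Theta\ge cn^{2/3}$ for large $n$. \hfill$\square$

\subsection{Proof of Proposition \ref{pro}}

\noindent Since $0\le\psi'\le2/3$ on $[0,\infty[$, the map $y\mapsto(y^2+\psi(y^2))^{1/2}$ is $2$-Lipschitz. Also $n\sigma_{n,\lambda}\ge\lambda$. With $\widehat\PP$ the empirical distributions of the full samples, we get
\[
|\widehat\sigma_{n,\lambda}/\sigma_{n,\lambda}-1|\le2\lambda^{-1}\sqrt n\,\big|v(\widehat\PP)^{1/2}-v(\PP)^{1/2}\big|.
\]
The tail bound follows from Lemma \ref{conc}. Theorem \ref{t1} and Slutsky's lemma, applied along an arbitrary sequence of distributions, give the uniform convergence. \hfill$\square$

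\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80.

Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2018). $k$-Sample problem based on generalized maximum mean discrepancy. arXiv:1811.09103.

Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2020). Asymptotic normality of a generalized maximum mean discrepancy estimator. arXiv:2003.05716.

Bei, X., Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Beskos, A., Papaspiliopoulos, O., Roberts, G.O., Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \textit{J. R. Stat. Soc. B} 68.

Chatterjee, A., Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.

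Chen, X., Kato, K. (2019). Randomized incomplete U-statistics in high dimensions. \textit{Ann. Statist.} 47.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. \textit{Ann. Math. Statist.} 25.

Gretton, A., Borgwardt, K.M., Rasch, M.J., Sch\"olkopf, B., Smola, A. (2012). A kernel two-sample test. \textit{J. Mach. Learn. Res.} 13.

Gruber, C., Kunz, H. (1971). General properties of polymer systems. \textit{Comm. Math. Phys.} 22.

Heilmann, O.J., Lieb, E.H. (1972). Theory of monomer-dimer systems. \textit{Comm. Math. Phys.} 25.

Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. \textit{Z. Wahrsch. Verw. Gebiete} 66.

Leung, D., Sturma, N. (2024). Singularity-agnostic incomplete U-statistics for testing polynomial constraints in Gaussian covariance matrices. arXiv:2401.02112.

Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

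Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statist. Probab. Lett.} 156.

Miglioli, C., Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755.

Shekhar, S., Kim, I., Ramdas, A. (2022). A permutation-free kernel two-sample test. arXiv:2211.14908.

van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

Zaremba, W., Gretton, A., Blaschko, M. (2013). B-tests: low variance kernel two-sample tests. arXiv:1307.1954.
\par}

\end{document}
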